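\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Active Learning under Hinge Loss:\\ Optimal Label Complexity in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labels an active learner needs to compete with the best bounded-length linear predictor under hinge loss, on an arbitrary data distribution. For dimension $d\gtrsim\ln(1/\epsilon)$, length bound $B$, best loss $\eta$ and excess loss $\epsilon\lesssim\eta$, the answer is
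\[
\min\{d,B^2\}\,\frac{\eta^2}{\epsilon^2}\;+\;\frac1\epsilon\min\Big\{d,\;B\sqrt d,\;\frac{B^2\eta}{\epsilon}\Big\}
\]
up to logarithmic factors. A polynomial-time streaming algorithm attains this bound. When the first term dominates, it needs only an $\eta$ fraction of the labels of passive learning. In high dimension, and so for general kernels, no active learner saves more than logarithmic factors in the worst case. For arbitrary hypothesis classes, we show that guaranteed savings end at metric entropy $t^{-2}$.
\end{abstract}

\section{Introduction}

A passive learner pays for the label of every example it sees. An active learner looks at unlabeled examples and pays only for the labels it selects. When no hypothesis fits the data exactly, there is a limit to what selection can do. If the best hypothesis has error $\eta$, then matching the worst-case accuracy of passive learning on $T$ examples takes about $\eta T$ labels \citep{K06,BDL09}. One would like to reach this limit on every distribution, and in polynomial time.

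Two lines of work each supply half of this. The first concerns $0$--$1$ loss \citep{BBL06,DHM07,BHLZ10}. Its bounds long carried the disagreement coefficient $\theta$ of \citet{H07}, which can be large enough to cancel the factor $\eta$. \citet{H25} removed $\theta$ from the leading term for every VC class. His algorithm relies on minimizing classification error, which is intractable for linear separators. His theorem also leaves out classes controlled by a norm instead of a dimension, such as kernel machines.

The second line starts with the importance weighted active learning (IWAL) of \citet{BDL09}. IWAL handles convex losses and runs in polynomial time for linear predictors. Its label bound has leading term $\theta K_l\,\eta T$, where $K_l$ is the slope asymmetry of the loss. For hinge loss $K_l$ is infinite, so the bound says nothing about support vector machines. Later refinements still depend on a disagreement coefficient \citep[e.g.,][]{C23}. To our knowledge, it has remained open whether an efficient active learner can guarantee any savings under hinge loss without assumptions on the distribution.

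\subsection*{Active learning under hinge loss}

We answer this question with upper and lower bounds (theorems~\ref{thm:upper} and~\ref{thm:lower}) that agree up to logarithmic factors in all four parameters. Take data in the unit ball of $\R^d$ and weight vectors of length at most $B$. If the best of them has hinge loss at most $\eta$, the number of labels needed for excess loss $\epsilon$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Dimension & Passive & Active\\ \hline
$\ln(1/\epsilon)\lesssim d\le B^2$ & $d\eta/\epsilon^2$ & $d\eta^2/\epsilon^2+d/\epsilon$\\
$B^2\le d\le B^2\eta^2/\epsilon^2$ & $B^2\eta/\epsilon^2$ & $B^2\eta^2/\epsilon^2+B\sqrt d/\epsilon$\\
$B^2\eta^2/\epsilon^2\le d\le\infty$ & $B^2\eta/\epsilon^2$ & $B^2\eta/\epsilon^2$\\ \hline
\end{tabular}
\end{center}
In the first two rows, the $\eta T$ limit is reached once $\epsilon$ is small, with no factor of $\theta$ or $K_l$. The algorithm runs in polynomial time and reads about as many unlabeled examples as a passive learner would. Its main component also works on adversarial streams (theorem~\ref{thm:stream}).

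The last row shows that the general advantage of active learning found by \citet{H25} does not extend to kernel machines. This holds even if computation is free, the unlabeled distribution is known, and the labels are linearly separable. Theorems~\ref{thm:general} and~\ref{thm:entropy} locate the boundary for general classes. With metric entropy $t^{-\alpha}$, savings are guaranteed if $\alpha<2$ and can be impossible if $\alpha\ge2$.

The algorithm splits the data into a \emph{hard core} of mass $O(\eta)$ and an easy remainder. On the remainder, a cheaply learned guess does as well as every hypothesis. The core is labeled in full. The output is therefore not a single linear predictor, and it cannot be. We show (theorem~\ref{thm:proper}) that a learner which outputs a linear predictor needs the passive number of labels. This applies to IWAL with any rejection threshold.

\subsection*{Other related work}

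The idea of isolating a region of mass $O(\eta)$ and learning it separately is due to \citet{H25}. We find the region in a different way, which extends to real-valued classes and can be made to respect convexity. The construction is in the spirit of the hard-core lemma of \citet{I95}, and uses weight updates like those for sleeping experts \citep{BM07}. Exponential weights with a Gaussian prior, and the use of log-concave sampling for improper learning, follow \citet{KN05} and \citet{F18}.

Our main lower bound adapts a counting argument of \citet{DKM24}, who showed that biased halfspaces are expensive to learn from a Gaussian pool. We observe that the argument rules out even a tiny advantage over a constant predictor. Under hinge loss, a short weight vector already has such an advantage.

Other efficient active learners need more assumptions or give other guarantees. \citet{ABL17} assume a log-concave marginal. \citet{GSS13} compete with the best strategy for labeling a separable pool. The selective Perceptron of \citet{CGZ06} has a mistake bound in terms of hinge loss, but its label count is expressed through its own margins. The analyses of surrogate losses by \citet{HY19} and \citet{G25} assume a link between the class and the conditional distribution of the labels. The competitive algorithm of \citet{PZ23} takes time polynomial in the number of hypotheses. Distribution-free savings are known for squared and other $\ell_p$ losses \citep{CP19,MMWY22}.

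\section{Preliminaries}\label{sec:prelim}

Examples are drawn from a distribution $D$ on $X\times\{-1,1\}$. Throughout, $l(z,y)=(1-yz)_+$ is the hinge loss, without normalization. We write $L(f)=\E\, l(f(x),y)$ and $L^*=\inf_{h\in H}L(h)$. In the \emph{linear problem}, $X$ is the unit ball of $\R^d$, or of $\ell_2$ if $d=\infty$, and $H=\{x\mapsto u\cdot x:\|u\|\le B\}$ with $B\ge1$.

The learner may output any predictor. If the predictor is randomized, $L$ also averages over its coins. Let $\clip(z)$ be the point of $[-1,1]$ nearest to $z$. Clipping never increases the loss, and on $[-1,1]$ the loss is the linear function $1-yz$. So a prediction $z\in[-1,1]$ has the same expected loss as a random label with mean $z$, namely twice the probability of error.

A learner is \emph{$(\eta,\epsilon)$-successful} if, for every $D$ with $L^*\le\eta$, it outputs a predictor of loss at most $L^*+\epsilon$ with probability at least $2/3$. It is given $\eta$ and $\epsilon$. Our upper bounds hold in the streaming model. Our lower bounds use finitely supported distributions and allow a stronger learner, which knows the marginal on $X$ and may query any point of its support, receiving an independent label each time.

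The letters $c$ and $C$ denote positive universal constants whose values may vary. We use two standard facts.

\begin{itemize}
\item[(F1)] Let $A$ be the sum of a finite adapted sequence of $[0,1]$-valued variables, and $\bar A$ the sum of their conditional means. Each of the bounds $A\le2\bar A+\ln(1/\delta)$ and $\bar A\le2A+2\ln(1/\delta)$ holds with probability at least $1-\delta$. This follows because $e^{A-(e-1)\bar A}$ and $e^{(1-1/e)\bar A-A}$ have mean at most $1$.
\item[(F2)] Let $u\in\R^d$ have density proportional to $\exp(-F(u)-\|u\|^2/(2s^2))$, with $F$ convex. If $v$ is a $1$-Lipschitz function of $u$, then $\E e^{\lambda(v-\E v)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$ \citep{BL00}. In particular, $v$ has variance at most $s^2$. If $v$ is affine, then $t\mapsto\P[v>t]$ is log-concave \citep{P73}.
\end{itemize}

\section{The Hard-Core Skeleton}\label{sec:skeleton}

We begin with an arbitrary class $H$ of functions $X\to[-1,1]$. Let $N(t)$ be the size of a smallest $t$-cover of $H$ in the supremum norm.

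Algorithm~\ref{alg:skeleton} first learns a rough classifier $h_0$. A hypothesis can improve on $h_0$ only by departing from it in a region where $h_0$ is often wrong. The algorithm keeps a weight $W_G$ for each candidate region $G$, which grows when $h_0$ errs there. An opposing weight $V$ grows when points that $h_0$ gets right are sent to the core. The balance of these weights determines the query probability.

\begin{algorithm}[ht]
\caption{\label{alg:skeleton}Hard-core skeleton (sample sizes $n$, $M$)}
\begin{enumerate}
\item Label $n$ examples. Among the signs of the functions in a smallest $1/2$-cover of $H$, let $h_0$ make the fewest mistakes.
\item Let $t_j=2^{-j}$ for $0\le j\le J$, where $J$ is least with $t_J\le\epsilon/(16\eta)$. For each $j$ and each $h$ in a smallest $(t_j/4)$-cover, form the region $G=\{x:1-h_0(x)h(x)>3t_j/4\}$ and set $W_G=w_G=2^{-j-1}/N(t_j/4)$. Set $V=1$.
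\item For $i=1,\dots,n$:
\begin{enumerate}
\item Define $g(x)=\sum_{G\ni x}W_G$ and $r_i(x)=g(x)/(g(x)+V/2)$.
\item Label a new example $(x_i,y_i)$. Set $\xi_i=1$ if $y_i\ne h_0(x_i)$, and $\xi_i=-1/48$ otherwise.
\item Multiply $W_G$ by $1+(1-r_i(x_i))\xi_i$ for each $G\ni x_i$. Multiply $V$ by $1-r_i(x_i)\xi_i/2$.
\end{enumerate}
\item Set $\bar r=\frac1n\sum_i r_i$ and $p=\eta+(1-\eta)\bar r$. Query each new point $x$ with probability $p(x)$ until $M$ labels are collected. Give these to a passive learner, and let $\hat h$ be its clipped output.
\item Return $f=(1-p)\,h_0+p\,\hat h$.
\end{enumerate}
\end{algorithm}

\subsection{A guarantee for every hypothesis class}

\begin{thm}\label{thm:general}
Let $0<\epsilon\le\eta\le1$ and $0<\delta\le1/2$, and suppose $L^*\le\eta$. Suppose that on every distribution, the passive learner reaches excess loss $c\epsilon/\eta$ from $M$ examples with probability $1-\delta/4$. Let
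\[
n=\Big\lceil\frac C\epsilon\Big(\int_{c\epsilon/\eta}^1\ln N(t)\,dt+\ln\frac1\delta\Big)\Big\rceil .
\]
Algorithm~\ref{alg:skeleton} uses $M+2n$ labels. With probability at least $1-\delta$, it reads $O(n+M/\eta)$ examples and $L(f)\le L^*+\epsilon$.
\end{thm}

Suppose $\ln N(t)\le t^{-\alpha}$, and ignore logarithms and constants depending on $\alpha$. Chaining gives $M=(\eta/\epsilon)^{\max\{2,\alpha\}}$ for empirical risk minimization, and the integral gives $n=\eta^{-1}(\eta/\epsilon)^{\max\{1,\alpha\}}$. For $\alpha<2$, the label count is a fraction $\eta+(\epsilon/\eta)^{\min\{1,2-\alpha\}}$ of the passive rate $\eta/\epsilon^2$. For $\alpha\ge2$ there is no saving, and theorem~\ref{thm:entropy} shows that there can be none.

The proof rests on a property of step 3. Write $I=\one(y\ne h_0(x))$.

\begin{lemma}\label{lem:balance}
Fix $h_0$. With probability at least $1-\delta$, we have $\E\bar r\le C(\E I+\ln(2/\delta)/n)$, and for every region $G$,
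\[
\E[(1-\bar r)\one_G I]\le\frac14\E[(1-\bar r)\one_G(1-I)]+\frac6n\ln\frac4{w_G\delta}.
\]
The expectations are over a fresh example $(x,y)\sim D$.
\end{lemma}

\begin{proof}
All weights stay positive. Round $i$ changes their sum by $\xi_i[(1-r_i(x_i))g(x_i)-r_i(x_i)V/2]=0$. Hence no weight ever exceeds $2$.

Fix $G$ and put $\lambda=\ln(4/(w_G\delta))$. Let $A$ and $A'$ be the sums of $(1-r_i(x_i))\one_G(x_i)$ over the rounds where $h_0$ is wrong and right, respectively. For $z\in[0,1]$ we have $\ln(1+z)\ge z\ln2$ and $\ln(1-z/48)\ge-z/24$. Therefore
\[
A\ln2-A'/24\le\ln(2/w_G)\le\lambda .
\]
By (F1), except with probability $w_G\delta/2$,
\[
\bar A\le2A+2\lambda\le A'/8+5\lambda\le\bar A'/4+6\lambda .
\]
The function $r_i$ is fixed before round $i$, so this is the stated inequality multiplied by $n$. The failure probabilities add up to at most $\delta/2$.

Let $m$ count the rounds where $h_0$ is wrong. Each of these lowers $\ln V$ by at most $1$. Every other round raises it by at least $r_i(x_i)/192$. Since $\ln V\le1$, we get $\sum_i r_i(x_i)\le193(m+1)$. Applying (F1) to this sum and to $m$, with failure probability $\delta/4$ each, bounds $\E\bar r$.
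\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:general}]
If $h'$ is within $1/2$ of $h$, then $h$ has loss at least $1/2$ wherever the sign of $h'$ is wrong. So some classifier considered in step 1 has error at most $2\eta$. Since $n\ge C\ln(N(1/2)/\delta)/\eta$, Chernoff bounds give $\E I\le4\eta$ with probability $1-\delta/4$. Assume this, along with the conclusion of lemma~\ref{lem:balance} at confidence $\delta/4$.

Fix $h\in H$ and let $v=1-h_0h\in[0,2]$. Then $l(h_0(x),y)-l(h(x),y)=vI-v(1-I)$. For each $j$, the cover element nearest to $h$ gives a region $G_j$ with $\{v>t_j\}\subseteq G_j\subseteq\{v>t_j/2\}$. Summing geometric series,
\[
v-t_J\le\sum_{j=0}^Jt_j\one_{G_j}\le4v .
\]
Multiply the inequality of the lemma for $G_j$ by $t_j$ and sum over $j$. This gives
\[
\E\big[(1-\bar r)\big(vI-v(1-I)\big)\big]\le t_J\,\E I+\frac6n\sum_{j=0}^Jt_j\ln\frac{2^{j+5}N(t_j/4)}\delta\le\frac\epsilon2 .
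\]
The last step uses $t_j\ln N(t_j/4)\le8\int_{t_j/8}^{t_j/4}\ln N(t)\,dt$ and the choice of $n$.

The core has mass $\rho=\E p\in[\eta,C\eta]$. The examples labeled in step 4 are independent draws from $D$ reweighted by $p/\rho$. With probability $1-\delta/4$, the excess loss of $\hat h$ on that distribution is at most $c\epsilon/\eta$. The loss is linear on $[-1,1]$ and $1-p=(1-\eta)(1-\bar r)$, so
\[
L(f)-L(h)\le\epsilon/2+\rho\, c\epsilon/\eta\le\epsilon
\]
for all $h\in H$. Finally, as $p\ge\eta$, step 4 reads $O((M+\ln(1/\delta))/\eta)$ examples with probability $1-\delta/4$.
\end{proof}

For a finite class we can use $H$ as every cover and empirical risk minimization as the passive learner. For binary classifiers, the resulting label bound is essentially a special case of \citet{H25}. We record it because we will need its running time.

\begin{cor}\label{cor:finite}
For finite $H$, the accuracy guarantee of theorem~\ref{thm:general} is attained with
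\[
O\big((\eta^2/\epsilon^2+1/\epsilon)\ln(|H|/\delta)\big)
\]
labels and $O(\eta\epsilon^{-2}\ln(|H|/\delta))$ examples. The number of operations and hypothesis evaluations is polynomial in $|H|$, $1/\epsilon$ and $\ln(1/\delta)$.
\end{cor}

\section{Setting the Rejection Threshold: Log-Concave Weighting}\label{sec:convex}

For the linear problem, algorithm~\ref{alg:skeleton} would keep exponentially many weights. We replace them by log-concave functions of the weight vector $u$, which can be integrated efficiently. Let $d<\infty$, fix a horizon $T$, and put
\[
s=\frac B{\sqrt d},\qquad\sigma=\min\{1,s\},\qquad K=2d+d\ln\Big(1+\frac{TB}\sigma\Big).
\]
Note that $\sigma^2d=\min\{d,B^2\}$ and $\sigma d=\min\{d,B\sqrt d\}$. Let $\pi$ be the Gaussian distribution with mean $0$ and covariance $s^2$ times the identity. For a positive function $\Psi$ on $\R^d$, write $\av\Psi=\int\Psi\,d\pi$, and let $\pi_\Psi$ be the distribution with density $\Psi/\av\Psi$ relative to $\pi$.

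The threshold is computed from two functions $W,V$ and a number $S$, with potential
\[
\Phi=\av W+S+\av V .
\]
Given an example $(x,y)$, a guess $\hat y\in\{-1,1\}$ and an offset $a\in[0,2]$, there are two possible updates:
\begin{align*}
\text{easy:}\quad&W(u)\leftarrow W(u)\exp\Big(\frac{l(\hat y,y)-l(u\cdot x,y)+ay\hat y}{8\sigma}\Big),\qquad S\leftarrow S\exp\Big(-\frac{ay\hat y}8\Big);\\
\text{core:}\quad&V(u)\leftarrow\tfrac{21}{20}\,V(u)\exp(-l(u\cdot x,y)).
\end{align*}
Together, $W$ and $S$ record the regret of the guesses on easy rounds. The offset moves the part of this regret that is common to most $u$ into $S$. That is what permits the large learning rate $1/(8\sigma)$ in $W$. The function $V$ grows if some $u$ has small average loss on the core.

Let $\Phi^{\rm easy}(y)$ and $\Phi^{\rm core}(y)$ be the potential after each update. Call $(\hat y,a,r)$, with $r\in[0,1]$, \emph{safe} at $x$ if
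\begin{equation}\label{eq:safe}
\max_{y\in\{-1,1\}}\ \big[(1-r)\,\Phi^{\rm easy}(y)+r\,\Phi^{\rm core}(y)\big]\le\Phi .
\end{equation}
Algorithm~\ref{alg:stream} uses a safe triple in each round, and queries with probability $\pmin+(1-\pmin)r_t$. A third function $U$ learns the core.

\begin{algorithm}[ht]
\caption{\label{alg:stream}Log-concave weighting (parameters $T$, $\pmin$, $\mu$)}
Set $W=V=U=1$ and $S=1$. For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $x_t$ and choose a safe triple $(\hat y_t,a_t,r_t)$.
\item Flip independent coins $R_t,Q_t\in\{0,1\}$ with means $r_t$ and $\pmin$.
\item If $R_t=0$, predict $z_t=\hat y_t$. If $R_t=1$, draw $u\sim\pi_U$ and predict $z_t=\clip(u\cdot x_t)$.
\item If $R_t=1$ or $Q_t=1$, request $y_t$.
\item If $Q_t=1$, make the easy update when $R_t=0$ and the core update when $R_t=1$.
\item If $R_t=1$, set $U(u)\leftarrow U(u)\exp(-\mu\, l(u\cdot x_t,y_t))$.
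\end{enumerate}
\end{algorithm}

\subsection{A bound for arbitrary streams}

\begin{thm}\label{thm:stream}
Let $0<\pmin\le1$ and $0<\mu\le1/\sigma$. Each example $(x_t,y_t)$ may depend arbitrarily on earlier rounds. Let $\tau\le T$ be a stopping time, fix $u$ with $\|u\|\le B$, and put $\mathcal L=\E\sum_{t\le\tau}l(u\cdot x_t,y_t)$. Then
\[
\E\sum_{t\le\tau}l(z_t,y_t)-\mathcal L\le\frac{50\sigma K}{\pmin}+\frac K\mu+11\mu\sigma^2\mathcal L ,
\]
and the expected number of labels requested up to time $\tau$ is at most $\pmin T+21\mathcal L+42K/\pmin$.
\end{thm}

The point is that $1/\pmin$ does not multiply any term that grows with $\mathcal L$. Ordinary importance weighting would pay $\mu\sigma^2\mathcal L/\pmin$ for the variance of rarely sampled mistakes.

Two lemmas are needed. Both use the fact that $\ln W$, $\ln V$ and $\ln U$ remain concave and $(T/\sigma)$-Lipschitz throughout.

\begin{lemma}\label{lem:safe}
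A safe triple always exists.
\end{lemma}

\begin{proof}
\emph{The guess.} Choose $\hat y$ so that $\hat y\,u\cdot x\ge0$ with probability at least $1/2$ under $\pi_V$. If $y=\hat y$, the core update multiplies $\av V$ by at most $21/20$. If $y\ne\hat y$, the factor is at most $\frac{21}{20}\cdot\frac{1+e^{-1}}2<\frac34$. With $\kappa=\av V/20$, the change in $\Phi$ is at most $\kappa$ in the first case and at most $-5\kappa$ in the second.

\emph{The offset.} Let $u\sim\pi_W$, $v=1-\hat y\,u\cdot x$, $\bar v=\E v$ and $\lambda=1/(8\sigma)$. The easy update multiplies $\av W$ by
\[
A_+=\E e^{\lambda(a-v_+)}\ \text{ if }y=\hat y,\qquad A_-=\E e^{\lambda(\min\{v,2\}-a)}\ \text{ if }y\ne\hat y .
\]
We claim that for some $a\in[0,2]$,
\begin{equation}\label{eq:five}
A_+\le1\qquad\text{and}\qquad A_--1\le5(1-A_+).
\end{equation}

\emph{Case 1: $s\ge1$.} Here $\lambda=1/8$. Take $a=0$ and let $v'=\min\{v_+,2\}$. Then
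\[
e^{\lambda\min\{v,2\}}-1\le e^{\lambda v'}(1-e^{-\lambda v'})\le e^{1/4}(1-e^{-\lambda v_+}),
\]
and taking expectations gives \eqref{eq:five}.

\emph{Case 2: $s<1$ and $\bar v>2s$.} Now $\lambda s=1/8$. Take $a=\min\{2,\bar v-2s\}$. By (F2), $A_+\le\E e^{\lambda(a-v)}\le e^{-1/4+1/128}<0.8$. If $a=2$ then $A_-\le1$. Otherwise $A_-\le\E e^{\lambda(v-a)}\le e^{1/4+1/128}<1.3$. Again \eqref{eq:five} holds.

\emph{Case 3: $s<1$ and $\bar v\le2s$.} Take $a=0$, so that $A_+\le1$, and let $F(t)=\P[v>t]$. By (F2) and Cantelli's inequality, $F(\bar v-2s)\ge4/5$ and $F(\bar v+2s)\le1/5$. As $F$ is log-concave, it follows that $F(t+4s)\le F(t)/4$ for all $t\ge\bar v-2s$, and so for all $t\ge0$. Using $4\lambda s=1/2$,
\begin{align*}
A_--1\le\int_0^\infty\lambda e^{\lambda t}F(t)\,dt
&\le\frac1{1-e^{1/2}/4}\int_0^{4s}\lambda e^{\lambda t}F(t)\,dt\\
&\le\frac e{1-e^{1/2}/4}\int_0^\infty\lambda e^{-\lambda t}F(t)\,dt\le5(1-A_+).
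\end{align*}
This proves the claim.

\emph{The probability.} The factors $e^{-a/8}$ and $e^{a/8}$ applied to $S$ also satisfy \eqref{eq:five}. So the easy update lowers $\Phi$ by some $g\ge0$ if $y=\hat y$, and raises it by at most $5g$ otherwise. Let $r=g/(g+\kappa)$, so that $(1-r)g=r\kappa$. The expected change in $\Phi$ is at most $-(1-r)g+r\kappa=0$ if $y=\hat y$, and at most $5(1-r)g-5r\kappa=0$ if not.
\end{proof}

\begin{lemma}\label{lem:prior}
If $\ln\Psi$ is $(T/\sigma)$-Lipschitz and $\|u\|\le B$, then $\ln\Psi(u)\le K+\ln\av\Psi$.
\end{lemma}

\begin{proof}
Let $b=1+TB/\sigma$, and let $\nu$ be the spherical Gaussian with mean $u$ and variance $(s/b)^2$ per coordinate. By Jensen's inequality, $\ln\av\Psi\ge\E_\nu\ln\Psi-\mathrm{KL}(\nu\|\pi)$. A draw from $\nu$ has expected distance at most $B/b$ from $u$, so $\E_\nu\ln\Psi\ge\ln\Psi(u)-1$. Also $\mathrm{KL}(\nu\|\pi)\le\|u\|^2/(2s^2)+d\ln b\le d/2+d\ln b$.
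\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:stream}]
By \eqref{eq:safe}, the potential is a supermartingale starting at $3$. Hence its value after round $\tau$ satisfies
\begin{equation}\label{eq:pot}
\E\ln\Phi\le2 .
\end{equation}
All weights below are also taken after round $\tau$. Write $l_t=l(u\cdot x_t,y_t)$, and note that $K\ge\sigma K\ge2$.

\emph{Easy rounds.} The offsets in $W$ and $S$ cancel, so by lemma~\ref{lem:prior},
\[
\sum_{t\le\tau}Q_t(1-R_t)\big(l(\hat y_t,y_t)-l_t\big)=8\sigma\ln W(u)+8\ln S\le8\sigma K+8(1+\sigma)\ln\Phi .
\]
The coin $Q_t$ is independent of the rest of the $t$th summand and of the event $\{t\le\tau\}$. Taking expectations and using \eqref{eq:pot},
\begin{equation}\label{eq:easy}
\E\sum_{t\le\tau}(1-R_t)\big(l(z_t,y_t)-l_t\big)\le\frac{8\sigma K+32}{\pmin}\le\frac{24\sigma K}{\pmin}.
\end{equation}

\emph{Size of the core.} Since $\ln(21/20)\ge1/21$, we have $\sum_{t\le\tau}Q_tR_t(1/21-l_t)\le\ln V(u)\le K+\ln\Phi$. The same argument gives
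\begin{equation}\label{eq:size}
\E\sum_{t\le\tau}R_t\le21\mathcal L+42K/\pmin ,
\end{equation}
which proves the bound on labels.

\emph{Core rounds.} Let $\bar l_t$ be the expected loss of the prediction drawn from $\pi_U$ in round $t$. The hinge loss of any $u'$ is at least $1-y_t\clip(u'\cdot x_t)$. This quantity is $1$-Lipschitz in $u'$ and lies in $[0,2]$. By (F2) if $s<1$, and by Hoeffding's lemma otherwise, step 6 multiplies $\av U$ by at most $\exp(-\mu\bar l_t+\mu^2\sigma^2/2)$. Lemma~\ref{lem:prior} then gives
\[
\sum_{t\le\tau}R_t(\bar l_t-l_t)\le\frac K\mu+\frac{\mu\sigma^2}2\sum_{t\le\tau}R_t .
\]
Take expectations, apply \eqref{eq:size} and $\mu\sigma\le1$, and add \eqref{eq:easy}. This gives the stated bound with $45$ in place of $50$. The slack is used in section~\ref{sec:implement}.
\end{proof}

\section{Label Complexity}\label{sec:label}

We return to independent examples from $D$. From now on, write
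\[
d_1=\min\{d,B^2\},\qquad d_2=\min\{d,\ B\sqrt d,\ B^2\eta/\epsilon\},\qquad\Lambda=\ln(B/\epsilon).
\]

\begin{thm}\label{thm:upper}
Let $0<\epsilon\le\eta\le1/2$ and $0<\delta\le1/2$. There is a streaming active learner for the linear problem that requests
\[
O\Big(\Big(\frac{d_1\eta^2}{\epsilon^2}+\frac{d_2}\epsilon\Big)\Lambda\ln\frac1\delta\Big)
\]
labels and has the following property. For every $D$ with $L^*\le\eta$, with probability at least $1-\delta$, it reads $O(d_1\eta\epsilon^{-2}\Lambda\ln(1/\delta))$ examples and outputs $f$ with $L(f)\le L^*+\epsilon$. For finite $d$, training and evaluation take time polynomial in $d$, $B$, $1/\epsilon$ and $\ln(1/\delta)$.
\end{thm}

Labeling every example that is read gives the passive upper bound in the introduction. The theorem also bounds classification error in terms of other convex proxies. If $\phi\ge0$ is convex with $\phi(0)=1$ and $\phi'(0)=-1$, then $\phi(z)\ge(1-z)_+$, so $L^*$ is at most the best $\phi$-loss.

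Theorem~\ref{thm:stream} controls only an expectation. Our predictors can have negative excess loss, so Markov's inequality cannot be applied to it directly. We instead stop at the first good predictor, and then use corollary~\ref{cor:finite} to compete with it.

\begin{proof}
It suffices to reach excess loss $2\epsilon$. We first construct a run of $T$ rounds whose predictors $f_1,\dots,f_T$, each fixed before its round, satisfy
\begin{equation}\label{eq:run}
\E\sum_{t\le\tau}\big(L(f_t)-L^*\big)\le\epsilon T/4\qquad\text{for every stopping time }\tau\le T.
\end{equation}
Let $u$ attain $L^*$, so that $\mathcal L\le\eta T$.

\emph{Case 1: $\sqrt d\le B\eta/\epsilon$.} Then $\sigma\ge\epsilon/\eta$, $d_1=\sigma^2d$ and $d_2=\sigma d$. Let $T$ be the least integer with $T\ge1600\sigma^2K\eta/\epsilon^2$. Since $K$ is logarithmic in $T$, we have $K=O(d\Lambda)$ and $T=O(d_1\Lambda\eta/\epsilon^2)$. Run algorithm~\ref{alg:stream} with
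\[
\mu=\frac\epsilon{132\sigma^2\eta}\le\frac1\sigma,\qquad\pmin=\frac{600\sigma K}{\epsilon T}\le1 .
\]
Let $f_t$ be the randomized predictor given by steps 1--3 of round $t$. Each of the three terms in theorem~\ref{thm:stream} is at most $\epsilon T/12$, which gives \eqref{eq:run}. The expected number of labels is at most $m_0=600\sigma K/\epsilon+22\eta T$.

\emph{Case 2: $\sqrt d>B\eta/\epsilon$.} Then $d_1=B^2$ and $d_2=B^2\eta/\epsilon$. Label $m_0=T=\lceil64B^2\eta/\epsilon^2\rceil$ examples and run online gradient descent, as follows. Put $b=\epsilon/(8\eta)$ and $w_1=0$. Let $w_{t+1}=w_t+2b\,y_tx_t$ if $y_tw_t\cdot x_t<1$, and $w_{t+1}=w_t$ otherwise. With $u'=(1+b)u$, expanding the square shows that in both cases
\[
\|w_{t+1}-u'\|^2-\|w_t-u'\|^2\le4b\big[(1+b)\,l(u\cdot x_t,y_t)-l(w_t\cdot x_t,y_t)\big].
\]
Summing up to $\tau$ bounds the expected regret by $b\mathcal L+B^2/b\le\epsilon T/4$. So \eqref{eq:run} holds for $f_t(x)=\clip(w_t\cdot x)$.

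\emph{Raising the confidence.} Call $f_t$ good if $L(f_t)\le L^*+\epsilon$. Let $\tau$ be the number of rounds before the first good predictor, or $T$ if there is none. The event $\{t\le\tau\}$ is determined before round $t$, so $\tau$ is a stopping time. By \eqref{eq:run}, $\epsilon\,\E\tau\le\epsilon T/4$. Thus a good predictor appears with probability at least $3/4$.

Abort a run that would use more than $4m_0$ labels, which happens with probability at most $1/4$. Make $\lceil\log_2(2/\delta)\rceil$ independent runs and collect all their predictors in a list. With probability $1-\delta/2$ the list contains a good one.

Treat the coins of the predictors as part of the input $x$, so that the list is a finite class of functions into $[-1,1]$. Apply corollary~\ref{cor:finite} to it with parameters $2\eta$, $\epsilon$ and $\delta/2$. The output has loss at most $L^*+2\epsilon$. As $\ln T=O(\Lambda)$, this last step fits within the stated bounds on labels and examples. The running time is treated in section~\ref{sec:implement}.
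\end{proof}

\section{Lower bounds on label complexity}\label{sec:lower}

The first term of theorem~\ref{thm:upper} is the cost of learning the core, and the second is the cost of finding it. Both are necessary.

\begin{thm}\label{thm:lower}
Let $B\ge10$, $\eta\le1/2$, $0<\epsilon\le c\eta$ and $C\ln(1/\epsilon)\le d\le\infty$. Every $(\eta,\epsilon)$-successful active learner for the linear problem needs
\[
\Omega\Big(\frac{d_1\eta^2}{\epsilon^2}+\frac{d_2}{\epsilon\Lambda^5}\Big)
\]
labels in the worst case. A passive learner needs $\Omega(d_1\eta/\epsilon^2)$.
\end{thm}

\begin{thm}\label{thm:proper}
Under the same conditions, an $(\eta,\epsilon)$-successful active learner that outputs a linear predictor $x\mapsto u\cdot x$, of any length, needs $\Omega(d_1\eta/\epsilon^2)$ labels.
\end{thm}

Except in theorem~\ref{thm:proper}, we may clip the learner's output and average it over its coins. So we take it to be a function into $[-1,1]$.

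\subsection{The cost of learning the core}

The following is a standard form of Assouad's lemma.

\begin{lemma}\label{lem:bits}
Let $0<q,\xi\le1/2$, and let $b\in\{-1,1\}^k$ be uniformly random. Suppose that the $i$th of $k$ special points takes a given label with probability $q(1+\xi b_i)$, and that nothing else depends on $b$. Suppose that for each $b$, a learner sees at most $k/(1600q\xi^2)$ labels of special points in expectation. Then with probability more than $1/3$, it guesses more than $k/10$ of the bits wrongly.
\end{lemma}

\begin{proof}
Flipping $b_i$ changes the law of one label at point $i$ by at most $32q\xi^2$ in KL divergence. By the chain rule, it changes the law of the whole transcript by at most $1/50$, on average over $b$ and $i$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/10$. The expected fraction of wrong guesses is therefore at least $0.45$. So this fraction exceeds $0.1$ with probability at least $0.35/0.9$.
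\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:lower}, first term and passive bound]
We use the construction of \citet{BDL09}. Let $k=\lfloor d_1\rfloor-1$ and $\xi=10\epsilon/\eta$, and take orthonormal vectors $e_0,\dots,e_k$. Give $e_0$ mass $1-\eta$ and label $1$. Give each other $e_i$ mass $\eta/k$, and label $1$ with probability $(1+\xi b_i)/2$.

The vector $e_0+\sum_ib_ie_i$ lies in $H$, has loss at most $\eta$, and is optimal at every point. A predictor with $b_if(e_i)\le0$ for more than $k/10$ indices has excess loss more than $\eta\xi/10=\epsilon$. By lemma~\ref{lem:bits}, the learner needs $\Omega(k\eta^2/\epsilon^2)$ labels at $e_1,\dots,e_k$. A passive learner spends an expected $\eta$ fraction of its labels there.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:proper}]
Let $k=\lfloor\min\{d,B^2/4\}\rfloor$, $q=\eta/4$, $\xi=120\epsilon/\eta$ and $\rho=1/(k(1+2q))$. For $i\le k$, give $e_i$ mass $\rho$, and label $-1$ with probability $q_i=q(1+\xi b_i)$. Give $e_i/2$ mass $2q\rho$ and label $1$. Coordinate $u_i$ contributes
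\[
\rho\,\big[\,2q(1-u_i/2)_++q_i(1+u_i)_++(1-q_i)(1-u_i)_+\big]
\]
to the loss. This convex function decreases on $(-\infty,1]$, increases on $[2,\infty)$, and has slope $\rho q\xi b_i$ in between. So the best vector has entries in $\{1,2\}$, lies in $H$, and has loss at most $4q=\eta$.

Each coordinate on the wrong side of $3/2$ adds at least $\rho q\xi/2\ge10\epsilon/k$ to the loss. By lemma~\ref{lem:bits}, the learner needs $\Omega(k/(q\xi^2))=\Omega(d_1\eta/\epsilon^2)$ labels.
\end{proof}

\subsection{The cost of finding the core}

We now make positive labels rare and noise-free. Let $L_0$ be the loss of the constant predictor $-1$. The next lemma, which adapts the argument of \citet{DKM24}, says that improving on $L_0$ even slightly requires finding about one positive example per dimension.

\begin{lemma}\label{lem:rare}
Let $0<\epsilon\le\beta\le10^{-4}$. Let $\vartheta$ be the point that a standard normal exceeds with probability $\beta$. Let $d'$ be a positive integer, put $\lambda=\ln(d'/\epsilon)$, and suppose $d'\ge256\lambda^3$. There are points $z_1,\dots,z_n\in\R^{d'}$ with $\|z_i\|^2\le2$, and a set $\mathcal W\subseteq\{-1,1\}^{d'}$, with the following properties. Give the points equal mass, and let $w$ label $z_i$ positive exactly when $w\cdot z_i>\vartheta$.
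\begin{enumerate}
\item[(a)] For each $w\in\mathcal W$, at most $2\beta n$ points are positive, and at least $\beta n/36$ satisfy $w\cdot z_i>\vartheta+1/\vartheta$.
\item[(b)] A learner that reaches loss at most $L_0-\epsilon$ with probability $2/3$ for every $w\in\mathcal W$ needs $\Omega(d'/(\beta\lambda^{3.5}))$ labels.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\ge1$, the normal tail beyond $t$ lies between $\varphi(t)/(2t)$ and $\varphi(t)/t$, where $\varphi$ is the normal density. It follows that $1\le\vartheta^2\le2\ln(1/\beta)\le2\lambda$, that $e^{(1-\vartheta^2)/2}\le10\vartheta\beta$, and that the tail beyond $\vartheta+1/\vartheta$ is at least $\beta/18$. Set
\[
n=\lceil d'/\epsilon\rceil,\qquad k=\Big\lfloor\frac{d'}{16\vartheta^4\ln n}\Big\rfloor .
\]
As $\ln n\le2\lambda$, we have $k\ge\max\{2,\ d'/(256\lambda^3)\}$. Also $16k\le d'\le\epsilon n$.

\emph{The points.} Draw the $z_i$ with independent normal coordinates of mean $0$ and variance $1/d'$. For $0<\xi\le1$ we have $\P[\chi^2_{d'}>(1+\xi)d']\le e^{-\xi^2d'/8}$. By a union bound, except with probability $2/n$, all $\|z_i\|^2\le2$ and
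\begin{equation}\label{eq:rip}
\Big\|\sum_{i\in A}z_i\Big\|^2\le(1+\vartheta^{-2})\,k\qquad\text{for every set $A$ of $k$ indices.}
\end{equation}
For fixed $w$, the values $w\cdot z_i$ are independent standard normals. By Chebyshev's inequality, the counts in (a) fail with probability at most $73/(\beta n)\le1/8$. So with probability at least $3/4$ they hold for at least half of all $w$. Fix points with all these properties, and let $\mathcal W$ be the set of $w$ satisfying (a).

\emph{Positives are hard to find.} Let $w$ be uniform on $\{-1,1\}^{d'}$. By \eqref{eq:rip} and Hoeffding's inequality, any $k$ given points are all positive with probability at most
\[
\P\Big[w\cdot\sum_{i\in A}z_i>k\vartheta\Big]\le\exp\Big(-\frac{k\vartheta^2}{2(1+\vartheta^{-2})}\Big)\le e^{k(1-\vartheta^2)/2}\le(10\vartheta\beta)^k .
\]
Consider a deterministic procedure that queries at most $m'$ distinct points. The positions of its first $k$ positive answers determine all answers up to then, and so determine which $k$ points were positive. Hence
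\begin{equation}\label{eq:find}
\P[\text{it finds $k$ positives}]\le\binom{m'}k(10\vartheta\beta)^k\le\Big(\frac{10e\,\vartheta\beta m'}k\Big)^k .
\end{equation}
By averaging, the same holds for randomized procedures.

\emph{A small advantage finds positives.} Let a learner as in (b) make at most $m$ queries and output $f$. Put $q_i=(1+f(z_i))/2$ and $Q=\sum_iq_i$. Then $L_0-L(f)=\frac2n\sum_iy_iq_i$. When the learner succeeds, $Q\ge\epsilon n/2\ge8k$, and the positive points carry at least half of $Q$.

If $Q\ge8k$, select each point independently with probability $8kq_i/Q$, and query up to $16k$ of those selected. Given success, the expected number selected is $8k$, and the expected number of positives selected is at least $4k$. By Chebyshev's inequality, we find $k$ positives except with probability $\frac1{8k}+\frac4{9k}<\frac12$.

Since $\mathcal W$ contains half of all $w$, we have found $k$ positives with probability at least $\frac12\cdot\frac23\cdot\frac12=\frac16$, using $m+16k$ queries. By \eqref{eq:find} and $k\ge2$, this forces $m+16k\ge k/(70\vartheta\beta)$. As $\beta\le10^{-4}$, we have $\vartheta\beta\le1/2240$, and so $m\ge k/(140\vartheta\beta)$. This proves (b).
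\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:lower}, second term]
Let $b=\min\{\max\{1,\sqrt d/B\},\ \eta/\epsilon\}$ and $d_0=\min\{d,B^2b^2\}$. Checking the three ranges of $d$ shows that $d_2=d_0/b$. Put
\[
\beta=\max\{36,\ 10^{-4}b\}\,\epsilon,\qquad d'=\lfloor c'd_0/\Lambda\rfloor ,
\]
where $c'$ is a small constant. Since $\epsilon\le c\eta$, we have $\beta\le10^{-4}\eta$. Also $d'<d$ and $d'/\epsilon\le(B/\epsilon)^3$.

Suppose first that $d'\ge256(3\Lambda)^3$, so that lemma~\ref{lem:rare} applies. Map $z_i$ to $x_i=\frac12(1,z_i)$ in the unit ball. For $w\in\mathcal W$, let
\[
\gamma=72\vartheta\epsilon/\beta,\qquad u=2\,(-1-\gamma\vartheta,\ \gamma w),\qquad\text{so that}\quad u\cdot x_i=-1+\gamma(w\cdot z_i-\vartheta).
\]
We have $\vartheta\le\sqrt{2\Lambda}$, $\epsilon/\beta\le10^4/b$ and $\sqrt{d'}\le Bb\sqrt{c'/\Lambda}$. So $\gamma\sqrt{d'}\le B/8$ when $c'$ is small enough. As $\vartheta\le\sqrt{d'}$, this gives $\|u\|\le2+4\gamma\sqrt{d'}\le B$.

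Like the constant $-1$, the vector $u$ has no loss on negative points. On positive points its loss is at most $2$. On at least $\beta n/36$ of them its loss is at most $2-\gamma/\vartheta$, where $\gamma/\vartheta\le2$ because $\beta\ge36\epsilon$. Therefore
\[
L^*\le L_0-2\epsilon\qquad\text{and}\qquad L_0\le4\beta\le\eta .
\]
A successful learner must reach loss $L_0-\epsilon$. By the lemma, it needs $\Omega(d'/(\beta\Lambda^{3.5}))=\Omega(d_2/(\epsilon\Lambda^{4.5}))$ labels.

In the remaining case $d_2\le d_0=O(\Lambda^4)$, so a lower bound of $\Omega(1/\epsilon)$ suffices. This comes from a familiar example \citep[see][]{GSS13}. Since $d\ge C\ln(1/\epsilon)$, there are $n=\lfloor1/(2\epsilon)\rfloor$ unit vectors $z_i$ in dimension $d-1$ with pairwise inner products at most $1/2$. Give the points $x_i=\frac12(1,z_i)$ equal mass, and label a single random $x_j$ positive. The vector $2(-3,4z_j)$ has length $10$ and loss $0$. A predictor of loss at most $\epsilon$ has the right sign everywhere, so it identifies $j$. With $m$ queries, this happens with probability at most $(m+1)/n$.
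\end{proof}

\subsection{Where the savings end for general classes}

The same lemma shows that the entropy integral in theorem~\ref{thm:general} cannot be improved beyond logarithmic factors.

\begin{thm}\label{thm:entropy}
For each $\alpha\ge1$ there is a constant $C_\alpha$ with the following property. If $0<\epsilon\le\eta\le1/2$ and $\eta/\epsilon\ge C_\alpha\ln^3(1/\epsilon)$, there is a class with $\ln N(t)\le t^{-\alpha}$ for all $t>0$ on which every $(\eta,\epsilon)$-successful active learner needs at least
\[
\frac{(\eta/\epsilon)^\alpha}{C_\alpha\,\eta\,\ln^{3.5}(1/\epsilon)}
\]
labels.
\end{thm}

For $\alpha\ge2$ this matches, up to logarithms, the total number of examples read by algorithm~\ref{alg:skeleton}. A passive learner that labels all of them is then essentially optimal.

\begin{proof}
Apply lemma~\ref{lem:rare} with $\beta=10^{-4}\eta$ and $d'=\lfloor\gamma^{-\alpha}\rfloor$, where $\gamma=72\epsilon/\beta\le1$. Its hypothesis holds because $d'\ge c\eta/\epsilon$ and $\ln(d'/\epsilon)\le(\alpha+1)\ln(1/\epsilon)$. For $w\in\mathcal W$, let $h_w$ equal $-1+\gamma$ on the points that $w$ labels positive, and $-1$ elsewhere. This class has $N(t)=1$ for $t\ge\gamma$, and $\ln N(t)\le d'\le t^{-\alpha}$ for $t<\gamma$. By part (a), $L^*\le L_0-2\epsilon\le\eta$. Part (b) gives the bound.
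\end{proof}

\section{Implementing Log-Concave Weighting}\label{sec:implement}

Gradient descent and the selection step in theorem~\ref{thm:upper} take polynomial time. It remains to implement steps 1 and 3 of algorithm~\ref{alg:stream}. Recall that $1/\sigma\le1/\epsilon$ whenever that algorithm is used.

We rely on the following result \citep{AK91,LV06}. Let $F$ be convex and $G$-Lipschitz on a cube of side $R$ in $\R^d$, and given by an evaluation oracle. In time polynomial in $d$, $GR$ and $1/\xi$, one can estimate $\int e^{-F}$ within a factor $e^{\pm\xi}$ with probability $1-\xi$. One can also sample within total variation distance $\xi$ of the density proportional to $e^{-F}$.

Each of our integrands is a Gaussian density times the exponential of a concave $(T/\sigma)$-Lipschitz function. All but an exponentially small fraction of its mass therefore lies in a cube of polynomial side, and the result applies. We take $\xi=\sigma/(20T)$.

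\emph{Step 1.} Estimate the six integrals
\[
\av W,\qquad\av V,\qquad\av{We^{-l(u\cdot x,y)/(8\sigma)}},\qquad\av{Ve^{-l(u\cdot x,y)}}\qquad(y=\pm1).
\]
For each $y$, the bracket in \eqref{eq:safe} is a known nonnegative combination of these integrals and $S$. Minimize the estimated left side of \eqref{eq:safe} over $\hat y$, over $a$ in a grid of spacing $\sigma\xi$, and over $r\in[0,1]$. The last minimization is that of a maximum of two affine functions.

Rounding $a$ to the grid changes each term by a factor of at most $e^\xi$. So if all estimates are accurate, lemma~\ref{lem:safe} shows that the chosen triple satisfies \eqref{eq:safe} with $e^{3\xi}\Phi$ on the right. Some estimate fails with probability at most $6\xi$, and no update raises $\ln\Phi$ by more than $1/(4\sigma)$. Thus each round raises $\ln\Phi$ by at most $3\xi+6\xi/(4\sigma)\le1/(2T)$ in conditional expectation. As $\ln3+1/2\le2$, inequality \eqref{eq:pot} still holds. That was the only use of safety in the proof of theorem~\ref{thm:stream}.

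\emph{Step 3.} Approximate sampling from $\pi_U$ adds at most $2\xi T\le1$ to the expected total loss. This fits within the slack left in that proof.

So theorem~\ref{thm:stream} holds as stated for the implemented algorithm. Each predictor $f_t$ is stored as its list of updates and evaluated by the same two steps. This completes the proof of theorem~\ref{thm:upper}.

\section{Conclusion}

Under hinge loss, the savings allowed by the $\eta T$ lower bound can be had in polynomial time, with no assumption on the distribution. The price is an additive cost for locating the hard core. This cost grows from $d/\epsilon$ to $B\sqrt d/\epsilon$ as the dimension rises, and at $d=B^2\eta^2/\epsilon^2$ it reaches the full cost of passive learning. Beyond that point, any substantial guaranteed saving must come from further structure in the data or the kernel.

Some questions remain. Our upper and lower bounds differ by powers of $\ln(B/\epsilon)$, and we have not determined the second term when $d$ is below $\ln(1/\epsilon)$. The learner must be given a bound $\eta$ on the best loss. Finally, log-concave integration is polynomial but slow, and we have run no experiments. It would be valuable to obtain theorem~\ref{thm:stream} at the cost per round of a second-order online method.

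\begin{thebibliography}{99}\small
\bibitem[Applegate and Kannan(1991)]{AK91} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. \emph{STOC}, 1991.
\bibitem[Awasthi et~al.(2017)]{ABL17} P.~Awasthi, M.-F. Balcan, and P.~Long. The power of localization for efficiently learning linear separators with noise. \emph{JACM}, 2017.
\bibitem[Balcan et~al.(2006)]{BBL06} M.-F. Balcan, A.~Beygelzimer, and J.~Langford. Agnostic active learning. \emph{ICML}, 2006.
\bibitem[Beygelzimer et~al.(2009)]{BDL09} A.~Beygelzimer, S.~Dasgupta, and J.~Langford. Importance weighted active learning. \emph{ICML}, 2009. arXiv:0812.4952.
\bibitem[Beygelzimer et~al.(2010)]{BHLZ10} A.~Beygelzimer, D.~Hsu, J.~Langford, and T.~Zhang. Agnostic active learning without constraints. \emph{NIPS}, 2010.
\bibitem[Blum and Mansour(2007)]{BM07} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 2007.
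\bibitem[Bobkov and Ledoux(2000)]{BL00} S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{GAFA}, 2000.
\bibitem[Cesa-Bianchi et~al.(2006)]{CGZ06} N.~Cesa-Bianchi, C.~Gentile, and L.~Zaniboni. Worst-case analysis of selective sampling for linear classification. \emph{JMLR}, 2006.
\bibitem[Chen and Price(2019)]{CP19} X.~Chen and E.~Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
\bibitem[Citovsky et~al.(2023)]{C23} G.~Citovsky, G.~DeSalvo, S.~Kumar, S.~Ramalingam, A.~Rostamizadeh, and Y.~Wang. Leveraging importance weights in subset selection. arXiv:2301.12052, 2023.
\bibitem[Dasgupta et~al.(2007)]{DHM07} S.~Dasgupta, D.~Hsu, and C.~Monteleoni. A general agnostic active learning algorithm. \emph{NIPS}, 2007.
\bibitem[Diakonikolas et~al.(2024)]{DKM24} I.~Diakonikolas, D.~Kane, and M.~Ma. Active learning of general halfspaces: label queries vs membership queries. \emph{NeurIPS}, 2024. arXiv:2501.00508.
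\bibitem[Foster et~al.(2018)]{F18} D.~Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: the importance of being improper. \emph{COLT}, 2018.
\bibitem[Ganju et~al.(2025)]{G25} A.~Ganju, S.~Aiyer, V.~Sriraman, and K.~Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.
\bibitem[Gonen et~al.(2013)]{GSS13} A.~Gonen, S.~Sabato, and S.~Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. \emph{JMLR}, 2013.
\bibitem[Hanneke(2007)]{H07} S.~Hanneke. A bound on the label complexity of agnostic active learning. \emph{ICML}, 2007.
\bibitem[Hanneke(2025)]{H25} S.~Hanneke. Agnostic active learning is always better than passive learning. \emph{NeurIPS}, 2025.
\bibitem[Hanneke and Yang(2019)]{HY19} S.~Hanneke and L.~Yang. Surrogate losses in passive and active learning. \emph{Electronic Journal of Statistics}, 2019.
\bibitem[Impagliazzo(1995)]{I95} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.
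\bibitem[K\"a\"ari\"ainen(2006)]{K06} M.~K\"a\"ari\"ainen. Active learning in the non-realizable case. \emph{ALT}, 2006.
\bibitem[Kakade and Ng(2005)]{KN05} S.~Kakade and A.~Ng. Online bounds for Bayesian algorithms. \emph{NIPS 17}, 2005.
\bibitem[Lov\'asz and Vempala(2006)]{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
\bibitem[Musco et~al.(2022)]{MMWY22} C.~Musco, C.~Musco, D.~Woodruff, and T.~Yasuda. Active linear regression for $\ell_p$ norms and beyond. \emph{FOCS}, 2022.
\bibitem[Pr\'ekopa(1973)]{P73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci.\ Math.\ (Szeged)}, 1973.
\bibitem[Price and Zhou(2023)]{PZ23} E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. \emph{NeurIPS}, 2023.
\end{thebibliography}

\end{document}
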